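\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Randomized Trajectory Generation with Polynomial Expected Delay Among Maneuvering, Non-Reacting Rigid Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle in an unknown environment cannot count on obstacles to hold their course. Cole and Wickenheiser guarantee finite-time arrival for a thrust-limited vehicle in bounded wind when the obstacles are planar and have constant velocity. We remove the constant-velocity assumption and bound the expected arrival time. We allow $N$ rigid obstacles of any connected shape and bounded diameter, in any fixed dimension $d\ge2$. They may translate and rotate arbitrarily, provided that they and a surrounding margin are slower than the vehicle by some fixed amount, stay clear of the goal, and keep gaps whose width depends only on the vehicle. The vehicle starts clear of the obstacles, can hover, and has an exact, sampled, finite-range sensor. Our randomized algorithm always respects the thrust limit and the clearance radius. If the obstacles do not react to the vehicle, the expected arrival time exceeds the straight-line flight time by $O(N^{2d+3}\log^{d+4}(2N))$, whatever the distance to the goal. An example with two slowly turning gears shows that both randomization and non-reaction are needed. The guarantees extend to $M$ vehicles with a common clock and known, separated start and goal positions, when the gaps and sensor range are proportional to $M$.
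\end{abstract}

\section{Introduction}

An unmanned aerial vehicle that flies beyond the view of its operator must find its way around objects that it detects only at short range. These objects may stop, turn, or reverse without warning. The vehicle must avoid them with the thrust left over after weight and wind are accounted for, and it must still reach its destination. This article asks whether arrival can be guaranteed in such an environment, and how long it takes.

Local planners and safety controllers address the avoidance part of the problem. Kondo et al.~\cite{Kondo} prove safety over each planning horizon among unknown obstacles of bounded speed. Wu et al.~\cite{Wu} prove safety for all time from finite-range measurements of convex obstacles, including moving ones. These are guarantees of clearance and not of arrival.

Sensor-based planners guarantee arrival in static environments. The Bug algorithms of Lumelsky and Stepanov \cite{Lumelsky} handle planar obstacles of any shape, and Brown Kramer and Sabalka \cite{Kramer} treat higher dimensions by searching a grid of cubes. Random decisions on when to leave an obstacle give arrival with probability one for vehicles with limited turning \cite[Sec.~8.3]{Hoy}. The proofs use the fact that an obstacle stays where it was found.

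For maneuvering obstacles, the closest result we know is the reactive controller of Matveev, Hoy, and Savkin \cite{Matveev}. It makes a planar, velocity-controlled robot drift steadily in a given direction among convex obstacles, which may also deform. The required gaps grow with obstacle size and speed. For discs of radius $R$ and obstacle-to-robot speed ratio $\xi$, their distance criterion asks for gaps above $R(\sqrt{(1+3\xi^2)/(1-\xi^2)}-1)$, which diverges as $\xi\to1$. They motivate such conditions by an example in which obstacles move back in front of the robot after it passes them \cite[Sec.~5.1]{Matveev}, and they set non-convex obstacles aside.

The physical limits of the vehicle are treated by Cole and Wickenheiser \cite{Cole}, who later also consider extreme wind \cite{Cole2}. Their algorithm accounts for thrust, drag, sensor range, and sensor rate, and it admits non-convex obstacles. Their Theorem~3 states that the vehicle clears all obstacles and arrives in finite time. It assumes planar obstacles of constant speed and course, and it gives no bound on the time. They name maneuvering obstacles and three-dimensional motion as directions for further work.

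We build on \cite{Cole} and carry out both extensions. For separated rigid obstacles that avoid the goal and do not react to the vehicle, any fixed speed advantage gives an expected delay that is polynomial in the number of obstacles and independent of the distance flown (Theorem~\ref{ThGoal}). Convexity is not needed, and the required gap does not depend on the size, speed, or number of the obstacles. Arrival holds with probability one, and no deterministic algorithm can guarantee it under the same assumptions (Theorem~\ref{ThGears}).

The algorithm leaves each obstacle from a uniformly random point of a collar around it. Because the obstacle is rigid, this rule preserves volume exactly, so no maneuver can concentrate the probability distribution of the vehicle in a trap. The benefit of a fixed invariant measure is known for random walks on changing graphs \cite{Avin,Sauerwald}. Exploring a whole obstacle before leaving it comes from \cite{Lumelsky}, our comparison of entropy with mean displacement follows Nash \cite{Nash}, and smoothing by convolution is standard \cite{Biagiotti}.

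Section~\ref{SecProb} states the required properties and the assumptions, and Sec.~\ref{SecTraj} defines the algorithm. Section~\ref{SecGuar} gives the guarantees, and Sec.~\ref{SecConc} discusses their limits. The proofs are in Appendices A--E.

\section{Problem Definition}
\label{SecProb}

The vehicle moves in $\mathbb{R}^d$, $d\ge2$, from a start $p_0$ to a fixed goal $p_g$. We consider one vehicle until Sec.~\ref{SecFleet}. Its mass is $m$, its cruise speed is $v_c$, its clearance radius is $r_c>0$, and its sample period is $\Delta T$. The force available after supporting its weight is $f_{p,max}$. For maximum thrust $f_{max}$ one can take $\sqrt{f_{max}^2-(mg)^2}$ in level flight and $f_{max}-mg$ in three dimensions. As in \cite{Cole}, the drag is at most $K_d\|\dot p-v_{air}\|^2$, and the wind satisfies $\|v_{air}\|\le v_{air,max}$. We choose $v_c$ and a filter length $T_f$ such that
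\begin{equation}
\label{EqAmax}
a_{max}=\frac{f_{p,max}-K_d(v_c+v_{air,max})^2}{m}>0,\qquad T_f\ge\frac{4v_c}{a_{max}}.
\end{equation}
Given a known obstacle speed bound $v_o<v_c$, we define the lengths
\begin{equation}
\ell=v_c\Delta T,\qquad \delta=(v_c-v_o)\Delta T,\qquad \lambda=3\ell+v_cT_f,\qquad r_0=r_c+3\ell+\lambda .
\end{equation}

Obstacle $k\in\{1,\dots,N\}$ occupies $\cO_k(t)=G_k(t)\cO_k$, where $G_k(t)$ is a rigid motion. Its \emph{core} $\cK_k$ is the complement of the unbounded component of $\{y:\dist(y,\cO_k)>r_0\}$. In other words, we inflate the obstacle by $r_0$ and fill any sealed cavities. Its \emph{zone} and \emph{collar} are
\begin{equation}
\cZ_k=\{y:\dist(y,\cK_k)<2\ell\},\qquad \cJ_k=\cZ_k\setminus\cK_k .
\end{equation}
These sets move with the obstacle, and we write $\cK_k(t)=G_k(t)\cK_k$ and so on.

\subsection{Algorithm Properties}

\begin{property}
The desired trajectory $p_d$ is infinitely differentiable, and each derivative of order at least one is bounded. Following it takes a force of at most $f_{p,max}$ in every admissible wind.
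\end{property}

\begin{property}
At every time $t\ge0$, the point $p_d(t)$ is at least $r_c$ from every obstacle.
\end{property}

\subsection{Algorithm Assumptions}

\begin{assumption}
\label{AsVeh}
The vehicle starts at rest, knows its position, and can apply its force in any direction. We identify its position with $p_d$. The geometric computations for each sample are exact and take at most $\Delta T$.
\end{assumption}

\begin{assumption}
\label{AsObs}
Each $\cO_k$ is compact and connected, with diameter at most $D$. For each $y$ within $3\ell$ of $\cK_k$, the path $t\mapsto G_k(t)y$ is $v_o$-Lipschitz. For an obstacle that only translates, this just bounds its speed by $v_o$.
\end{assumption}

\begin{assumption}
\label{AsSep}
The cores are always at least $8\ell$ apart. That is, the obstacles are at least $r_{obs}=2r_0+8\ell$ apart, and none is sealed inside the core of another.
\end{assumption}

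\begin{assumption}
\label{AsSens}
At each time $n\Delta T$, the sensor returns the obstacle points in line of sight within range $r_s\ge r_0+\lambda+4\ell$. With each point it returns the rigid displacement of that point's obstacle over the last period.
\end{assumption}

\begin{assumption}
\label{AsGoal}
The start lies outside all cores at time $0$. The goal is always at least $3\ell$ from every core.
\end{assumption}

\begin{assumption}
\label{AsObl}
The obstacles do not react to the vehicle: the motions $G_k$ are fixed before the flight. They may be chosen with full knowledge of the algorithm, but not of its random draws.
\end{assumption}

The vehicle does not know $N$, $D$, the shapes, or the future motions, and obstacle accelerations are unrestricted. With $T_f=4v_c/a_{max}$, the gap and range requirements read
\begin{equation}
r_{obs}=2r_c+20v_c\Delta T+\frac{8v_c^2}{a_{max}},\qquad r_s\ge r_c+13v_c\Delta T+\frac{8v_c^2}{a_{max}}.
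\end{equation}
They involve the same three lengths as the constraints in \cite[Theorem~2]{Cole}, with different numerical factors.

\section{Trajectory Generation}
\label{SecTraj}

A planner produces one waypoint $z_n$ at each sample $n$, starting from $z_0=p_0$. The planner is either \emph{free} or on a \emph{tour} of an obstacle, and it starts free. We describe free flight, then tours, then the choice of courses, and finally the filter that turns the waypoints into $p_d$.

\subsection{Straight Runs}

The routine $\mathrm{Run}(w,j)$ takes a step vector with $\|w\|\le\ell$ and an integer $j\ge1$. If the planner is free at sample $n-1$, it sets $z_n=z_{n-1}+w$. If this point lies in a zone $\cZ_k(n\Delta T)$, the planner is \emph{captured} by obstacle $k$ at sample $n$ and begins a tour. Otherwise it stays free. A run that starts at sample $n_0$ ends at the first sample $n\ge n_0+j$ at which the planner is free.

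\subsection{Tour of an Obstacle}
\label{SecTour}

During a tour the planner works in a frame attached to the obstacle, which it maintains from the measured displacements. It moves the point $y_n=G_k(n\Delta T)^{-1}z_n$ by at most $\delta$ per sample. It divides this frame into closed cubes of side $\delta/\sqrt d$, and calls a cube \emph{marked} if it meets the shell
\begin{equation}
\cS_k=\{y:r_0<\dist(y,\cO_k)<r_0+2\ell\}.
\end{equation}
After a capture at sample $n$, the tour has four steps.
\begin{enumerate}
\item Set $y^*=y_{n-1}$ if $y_{n-1}\in\cS_k$, and $y^*=y_n$ otherwise. Move straight to $y^*$, and then to the center of a cube containing it.
\item Search the marked cubes depth first, moving between the centers of cubes that touch. This reveals the component of $\cS_k$ that contains $y^*$. Appendix A shows that this component is $\cJ_k$.
\item Draw a point uniformly from $\cJ_k$, move to it along the search tree, and stay there in the obstacle's frame.
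\item Become free at sample $n+\tau_k$ or $n+\tau_k+1$, each with probability $1/2$, where
\begin{equation}
\label{EqTau}
\tau_k=\lceil2\ell/\delta\rceil+3q_k,\qquad q_k=\left(\lceil\sqrt d\,\diam(\cJ_k)/\delta\rceil+2\right)^d .
\end{equation}
\end{enumerate}
All random draws are independent. The planner can compute $\tau_k$ after step 2, and it may discard its map when the tour ends. The next step of the run may lead to a new capture by the same obstacle.

\subsection{Course Selection}

The planner works in stages $s=1,2,\dots$. Stage $s$ consists of $s^24^{ds}$ \emph{trials}, and each trial consists of three runs. Let $e(x)$ be the unit vector from $x$ toward $p_g$, or any fixed unit vector if $x=p_g$.
\begin{enumerate}
\item \emph{Escape.} Draw $U$ uniformly from $\{1,\dots,8^s\}$ and execute $\mathrm{Run}(\ell e(z),U)$, where $z$ is the waypoint at which the trial starts. Let $x_A$ be the final waypoint.
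\item \emph{Offset.} Draw $w$ uniformly from the ball $\|w\|\le\ell$ and execute $\mathrm{Run}(w,4^s)$.
\item \emph{Approach.} Execute $\mathrm{Run}(\ell e(x_A),\lfloor\|p_g-x_A\|/\ell\rfloor+1)$.
\end{enumerate}
The approach is aimed from $x_A$, so it does not correct for the offset. One \emph{stopping rule} overrides this schedule: if the planner is free and $\|z_n-p_g\|\le\ell$, all later waypoints equal $p_g$.

\subsection{Smooth Transitions}

Let $z(t)$ interpolate the values $z(n\Delta T)=z_n$ linearly, with $z(t)=p_0$ for $t\le0$. Fix a smooth unimodal probability density $\kappa$ supported in $[0,T_f]$ with $\max\kappa\le2/T_f$. The desired trajectory is
\begin{equation}
\label{EqFilter}
p_d(t)=\int_0^{T_f}\kappa(\sigma)\,z(t-2\Delta T-\sigma)\,d\sigma .
\end{equation}
The delay $2\Delta T$ ensures that each waypoint is computed before it is used.

\section{Trajectory Guarantees}
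\label{SecGuar}

Throughout, $C,C_0,C_1,C_2$ denote positive constants that depend only on $d$, $D/\ell$, $r_0/\ell$, and $v_o/v_c$. The value of $C$ may change from line to line. The constants do not otherwise depend on the shapes or motions, and they do not depend on $N$, $p_0$, or $p_g$.

\subsection{Thrust and Clearance Radius Guarantee}

Safety depends neither on chance nor on Assumption~\ref{AsObl}.

\begin{theorem}
\label{ThSafe}
Under Assumptions \ref{AsVeh}--\ref{AsGoal}, the algorithm of Sec.~\ref{SecTraj} can be executed from the sensor data. For every outcome of its random draws, it satisfies Properties 1 and 2 and $\|\dot p_d\|\le v_c$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Delay Bound for a Run}

Obstacles can overtake the vehicle during a tour and block it again. The next theorem bounds the total effect of all such encounters.

\begin{theorem}
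\label{ThRun}
Let Assumptions \ref{AsVeh}--\ref{AsObl} hold. Consider a run with $\|w\|=\ell$ that starts from any free state at sample $n_0$ and continues forever, with the stopping rule switched off. Its total number of captures $Y$ satisfies
\begin{equation}
\label{EqH}
\E Y\le H:=C_0N^2\log(2N).
\end{equation}
Consequently $\E\sup_{n\ge0}\|z_{n_0+n}-z_{n_0}-nw\|\le C\ell N^2\log(2N)$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Goal Position Convergence}

Our main result bounds the time $T_g$ from which the vehicle rests at the goal.

\begin{theorem}
\label{ThGoal}
Under Assumptions \ref{AsVeh}--\ref{AsObl}, the vehicle reaches $p_g$ and remains there with probability one, and
\begin{equation}
\label{EqMain}
\E T_g\le\frac{\|p_g-p_0\|}{v_c}+C\,\Delta T\,N^{2d+3}\log^{d+4}(2N).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

A vehicle of speed $v_c$ needs the first term even in empty space. For fixed $N$ and fixed parameters, the expected time is therefore asymptotically optimal as the distance grows.

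\subsection{Necessity of Randomization}

The example of \cite[Sec.~5.1]{Matveev} uses many segments that keep returning to the front. With non-convex shapes, two obstacles on fixed axles defeat every deterministic algorithm, however slowly they turn.

\begin{theorem}
\label{ThGears}
Let $d=2$, and fix any $\ell$, $r_0$, and $0<v_o<v_c$. There are two obstacle shapes, a start, and a goal for which the following hold for any vehicle of speed at most $v_c$, even one with unlimited acceleration that observes the whole past and present environment.
\begin{enumerate}
\item For every deterministic algorithm, some motion satisfying Assumptions \ref{AsObs}, \ref{AsSep}, \ref{AsGoal}, and \ref{AsObl} prevents collision-free arrival.
\item One feedback law for the obstacles, satisfying Assumptions \ref{AsObs}, \ref{AsSep}, and \ref{AsGoal}, prevents collision-free arrival for every randomized algorithm and every outcome of its draws.
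\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{Multiple Vehicles}
\label{SecFleet}

Other vehicles need not satisfy Assumptions \ref{AsObs}, \ref{AsSep}, and \ref{AsObl}, so we do not treat them as obstacles. Each vehicle runs its own planner, and its waypoints are rounded to a lattice reserved for it before they are filtered.

\begin{theorem}
\label{ThFleet}
Let $0<\varepsilon\le1$ and $P=\lceil2\sqrt d/\varepsilon\rceil$. Let $M$ numbered vehicles share a clock, a coordinate frame, and the parameters of Sec.~\ref{SecProb}. Let each satisfy Assumptions \ref{AsVeh}--\ref{AsObl}, with sensing unaffected by the other vehicles. Suppose that Eq.~\ref{EqAmax} also holds with $(1+\varepsilon)v_c$ in place of $v_c$, that
\begin{equation}
\label{EqFleet}
\ell\ge120MP^4(r_c+2v_cT_f),
\end{equation}
and that the $2M$ starts and goals are known to all vehicles and are pairwise at least $3\ell$ apart. Then, without communicating in flight, the vehicles can generate trajectories of speed at most $(1+\varepsilon)v_c$ that satisfy Properties 1 and 2, always stay at least $r_c$ apart, and each satisfy Eq.~\ref{EqMain}.
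\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

Equation~\ref{EqFleet} is met by lengthening the period $\Delta T$. The required gap and sensor range then grow linearly in $M$.

\section{Conclusion}
\label{SecConc}

A thrust-limited vehicle in bounded wind can reach its goal among slower, separated rigid obstacles of any shape, however they maneuver, as long as they leave the goal clear and do not react to the vehicle. The expected delay is polynomial in the number of obstacles. Safety continues to hold if the obstacles do react.

The results do not contain those of \cite{Cole} in every respect. Our vehicle must be able to hover, arrival holds with probability one and not for every outcome, and a fleet uses common parameters and needs gaps that grow with its size. Tours are long and the constants are large. We report no simulations, and we do not claim that the exponent in Eq.~\ref{EqMain} is optimal. Deforming obstacles and noisy sensors remain open, since both break the exact volume balance used in the proof.

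\section*{Appendix A: Proof of Theorem \ref{ThSafe}}

We first record the geometry of the collar.

\begin{lemma}
\label{LemGeom}
(a) The boundary of $\cK_k$ is at distance exactly $r_0$ from $\cO_k$, and $\dist(y,\cK_k)=\dist(y,\cO_k)-r_0$ for $y\notin\cK_k$.
(b) $\cS_k\subset\cZ_k$, and $\cJ_k$ is a connected component of $\cS_k$.
(c) $\cJ_k$ contains an open ball of radius $\ell$, and $\diam\cJ_k=\diam\cZ_k\le D+2r_0+4\ell$.
\end{lemma}

\begin{proof}
Let $V=\mathbb{R}^d\setminus\cK_k$. It is a component of the open set $\{\dist(\cdot,\cO_k)>r_0\}$, so each of its boundary points is at distance $r_0$ from $\cO_k$. The core contains the closed $r_0$-neighborhood of $\cO_k$, and the core point nearest to $y\in V$ is a boundary point. This gives (a) and $\cS_k\subset\cZ_k$.

By (a), $\cJ_k=\cS_k\cap V$, which is relatively open and closed in $\cS_k$. The core is the union of a connected closed set and the bounded components of its complement, so it is connected, and so is $\cZ_k$. The connected open sets $\cZ_k$ and $V$ cover $\mathbb{R}^d$. Since $H_1(\mathbb{R}^d)=0$, the Mayer--Vietoris sequence shows that their intersection $\cJ_k$ is connected. This gives (b).

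For (c), take the open ball of radius $\ell$ that touches the core from beyond a supporting hyperplane. Every line through a core point meets $\cJ_k$ on both sides of that point, so $\cZ_k$ lies in the convex hull of $\cJ_k$. Finally, the core lies in the convex hull of the closed $r_0$-neighborhood of $\cO_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThSafe}]
\emph{Waypoints.} We show by induction that a free waypoint lies outside all cores, and that every waypoint satisfies
\begin{equation}
\label{EqInv}
\|z_n-z_{n-1}\|\le\ell,\qquad \dist(z_n,\cO_k(n\Delta T))>r_0-2\ell\quad\text{for all }k .
\end{equation}
This is clear for a free step without capture. Assumption~\ref{AsGoal} covers the start and the stopping rule.

Suppose that obstacle $k$ captures the planner at sample $n$. Then $y_n\in\cZ_k$, $y_{n-1}\notin\cK_k$, and
\[
\|y_n-y_{n-1}\|=\|G_k((n-1)\Delta T)y_n-z_{n-1}\|\le v_o\Delta T+\ell<2\ell .
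\]
If $y_{n-1}\in\cS_k$, then $y_{n-1}\in\cJ_k$. Otherwise $y_{n-1}$ is at least $2\ell$ from the core by Lemma~\ref{LemGeom}(a), and so $y_n\in\cJ_k$. In both cases $y^*\in\cJ_k$. Also, either $y_n\in\cJ_k$ or the segment from $y_{n-1}$ to $y_n$ meets the boundary of the core. Hence $\dist(y_n,\cO_k)<r_0+2\ell$. It follows that a free step ends in a capture exactly when it ends less than $r_0+2\ell$ from an obstacle.

Each tour waypoint lies on the segment from $y_n$ to $y^*$ or within $\delta/2$ of $\cS_k$. Its distance from $\cO_k$ therefore lies in $(r_0-2\ell,r_0+3\ell)$. It is within $3\ell$ of the core, so Assumption~\ref{AsObs} bounds each step of the tour by $\delta+v_o\Delta T=\ell$. By Assumption~\ref{AsSep}, it is more than $r_0+5\ell$ from every other obstacle.

The cubes that meet the connected set $\cJ_k$ form a connected graph under touching, so the search visits all of them. By Lemma~\ref{LemGeom}(b), $\cJ_k$ is the component containing $y^*$ of the explored part of $\cS_k$. At most $q_k$ cubes are marked. Steps 1, 2, and 3 thus take at most $\lceil2\ell/\delta\rceil+1$, $2(q_k-1)$, and $q_k$ samples, which is less than $\tau_k$ in total. The tour ends in the collar, outside all cores. This completes the induction.

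\emph{Thrust and clearance.} By Eq.~\ref{EqInv}, $z(t)$ is $v_c$-Lipschitz. Differentiating Eq.~\ref{EqFilter} gives $\|p_d^{(j)}\|\le v_c\|\kappa^{(j-1)}\|_{L^1}$ for $j\ge1$. Unimodality gives $\|\kappa'\|_{L^1}=2\max\kappa\le4/T_f$. Hence $\|\dot p_d\|\le v_c$ and $\|\ddot p_d\|\le a_{max}$, and Property 1 follows from Eq.~\ref{EqAmax}. Equation~\ref{EqFilter} also gives
\begin{equation}
\label{EqLag}
\|p_d(t)-z(t)\|\le\lambda,\qquad \|p_d(n\Delta T)-z_{n-1}\|\le\lambda ,
\end{equation}
in both cases with at least $\ell$ to spare. Comparing time $t$ with the nearest sample, we obtain Property 2:
\[
\dist(p_d(t),\cO_k(t))\ge r_0-2\ell-\tfrac12(v_c+v_o)\Delta T-\lambda\ge r_c .
\]

\emph{Sensing.} If a ball contains the vehicle and an obstacle point, then it contains a visible one, namely the first obstacle point on the segment between them. Capture and membership in $\cS_k$ are decided by testing balls of radius $r_0$ or $r_0+2\ell$ centered within $2\ell$ of $z_n$. These centers include the body point $y_{n-1}$ at a capture and, during the search, all points of the cubes touching the current one. By Eq.~\ref{EqLag}, each such ball contains the vehicle and lies within sensor range. During a tour it meets no obstacle other than $k$.

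At a capture, the ball that detects it supplies a visible point of obstacle $k$, and hence its displacement. Later in the tour, the ball of radius $r_0+4\ell$ about $z_{n-1}$ does so: at sample $n$ it contains the vehicle, lies within range, and meets obstacle $k$ and no other.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{ThRun}}

In Appendices B and C we take $\ell$ as the unit of length and $\Delta T$ as the unit of time. We write $|A|$ for volume and put $\tau=\max_k\tau_k\le C$. The obstacles are taken to be at rest before the flight begins.

\subsection*{A. The Moving Frame}

Fix a run with $\|w\|=1$, and call $x=z_n-nw$ the \emph{label} of the waypoint. The label is constant in free flight. For $n\in\mathbb{Z}$ define
\begin{align*}
Z_k(n)&=\cZ_k(n)-nw, & K_k(n)&=\cK_k(n)-nw,\\
I_k(n)&=Z_k(n)\setminus K_k(n-1), & J_k(n)&=Z_k(n)\setminus K_k(n).
\end{align*}
These sets have three properties.
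\begin{itemize}
\item[(P1)] For fixed $n$ the sets $Z_k(n)$ are disjoint, and $K_k(n)\subset Z_k(n)\cap Z_k(n+1)$.
\item[(P2)] $|I_k(n)|=|J_k(n)|=\mu_k$ for all $n$, where $1/C\le\mu_k\le|Z_k(n)|\le C$.
\item[(P3)] If $x\in Z_k(n)$ and $x'\in Z_k(n')$, then $\delta|n-n'|-C\le\|x-x'\|\le2|n-n'|+C$.
\end{itemize}
Indeed, in this frame a body point of the zone moves less than $2$ per sample, and it advances at least $\delta$ per sample in the direction $-w$. With Assumption~\ref{AsSep} and Lemma~\ref{LemGeom}(c), this gives (P1) and (P3). By (P1) and rigidity, both volumes in (P2) equal $|\cZ_k|-|\cK_k|$. The bounds in (P2) come from Lemma~\ref{LemGeom}(c).

The run is now the following random process, which we call the \emph{walker}. A walker that is free at time $n-1$ has a label outside all $K_k(n-1)$. If that label is in $I_k(n)$, obstacle $k$ captures the walker at time $n$, and otherwise nothing changes. A captured walker is held until a time $n'$ chosen uniformly from $\{n+\tau_k,n+\tau_k+1\}$. It is free at time $n'$, with a label uniform on $J_k(n')$.

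By (P3) we can fix $C_1\ge2(\tau+1)$ such that any point of $Z_k(n)$ is within $C_1$ of any point of $Z_k(n')$ when $|n-n'|\le\tau+1$. Each capture thus changes the label by at most $C_1$. We prove Eq.~\ref{EqH} for the walker of any family of sets satisfying (P1)--(P3), because Appendix C needs it for a second such family.

\subsection*{B. Entropy Balance}

The walker is deterministic until its first capture. If there is none, then $Y=0$. Otherwise shift time so that it occurs at time $0$, with label $x_0$ and obstacle $k_0$.

Let $\mu_ka_k(n)$ be the probability of a capture by $k$ at time $n$, so that $a_k(n)=0$ for $n<0$. Let $\rho_n$ be the density of the label on the event that the walker is free at time $n$. Then $\rho_0=0$, and for $n\ge1$,
\begin{equation}
\label{EqRec}
a_k(n)=\frac1{\mu_k}\int_{I_k(n)}\rho_{n-1},\qquad
\rho_n=\begin{cases}
b_k(n)&\text{on }J_k(n),\\
0&\text{on }K_k(n),\\
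\rho_{n-1}&\text{outside }\bigcup_kZ_k(n),
\end{cases}
\end{equation}
where $b_k(n)=\frac12a_k(n-\tau_k)+\frac12a_k(n-\tau_k-1)$. Each $\rho_n$ is bounded and has bounded support. The expected number of captures up to time $T$ is
\[
X_T=\sum_{n=0}^T\sum_k\mu_ka_k(n),\qquad 1\le X_T\le T+1 .
\]

With $\Phi(u)=u\log u$ and $\Phi(0)=0$, define
\begin{equation}
\label{EqEnt}
\mathcal{E}_n=\int\Phi(\rho_n)+\sum_k\mu_k\Big[\tfrac12\Phi(a_k(n-\tau_k))+\sum_{j=n-\tau_k+1}^n\Phi(a_k(j))\Big].
\end{equation}
Since $\rho_{n-1}$ vanishes on $K_k(n-1)$, Eq.~\ref{EqRec} gives
\begin{align*}
\mathcal{E}_{n-1}-\mathcal{E}_n={}&\sum_k\Big[\int_{I_k(n)}\Phi(\rho_{n-1})-\mu_k\Phi(a_k(n))\Big]\\
&+\sum_k\mu_k\Big[\tfrac12\Phi(a_k(n-\tau_k))+\tfrac12\Phi(a_k(n-\tau_k-1))-\Phi(b_k(n))\Big].
\end{align*}
By (P2), $a_k(n)$ is the mean of $\rho_{n-1}$ over $I_k(n)$, so each bracket is a gap in Jensen's inequality. Applying $\log t\ge1-1/t$ at $t=\sqrt{u/a}$ gives
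\[
u\log(u/a)-u+a\ge(\sqrt u-\sqrt a)^2 .
\]
Put $\gamma_k(n)=|\sqrt{a_k(n)}-\sqrt{a_k(n-1)}|$. The first bracket is then at least $\int_{I_k(n)}(\sqrt{\rho_{n-1}}-\sqrt{a_k(n)})^2$, and the second is at least $\gamma_k(n-\tau_k)^2/4$. Both bounds are trivial when the mean is zero. Summing over $1\le n\le T+\tau$ yields
\begin{equation}
\label{EqDiss}
\mathcal{D}_T:=\sum_{n=1}^T\sum_k\int_{I_k(n)}\big(\sqrt{\rho_{n-1}}-\sqrt{a_k(n)}\big)^2+\sum_{n=0}^T\sum_k\gamma_k(n)^2\le C(\mathcal{E}_0-\mathcal{E}_{T+\tau}).
\end{equation}

We next bound the right side. First, $\mathcal{E}_0=-\log\mu_{k_0}\le C$. To bound $\mathcal{E}_{T+\tau}$ from below, we use $\Phi(u)\ge u\log\sigma-\sigma$, which holds for all $\sigma>0$. Each capture moves the label by at most $C_1$, so
\[
\int\|x-x_0\|\,\rho_{T+\tau}(x)\,dx\le C_1X_{T+\tau}\le C_1(X_T+\tau)\le CX_T .
\]
The choice $\sigma(x)=X_T^{-d}\exp(-\|x-x_0\|/X_T)$ therefore gives $\int\Phi(\rho_{T+\tau})\ge-d\log X_T-C$.

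In the remaining terms of Eq.~\ref{EqEnt}, the weights sum to at most $CN$. The corresponding weighted sum of the $a_k(j)$ is the probability that the walker is held, which is at most one. With $\sigma=1/N$, these terms total at least $-\log N-C$. Hence
\begin{equation}
\label{EqUpper}
\mathcal{D}_T\le C(1+\log N+\log X_T).
\end{equation}

\subsection*{C. Number of Captures}

We now show that $X_T\le CN^2\mathcal{D}_T$. For $0\le n\le T$ and $x\in Z_k(n)$, put
\[
\epsilon_n(x)=\mathbf{1}\{n\ge1,\ x\in I_k(n)\}\,\big|\sqrt{\rho_{n-1}(x)}-\sqrt{a_k(n)}\big|+\sum_{j=n-\tau_k}^n\gamma_k(j).
\]
The Cauchy--Schwarz inequality and (P2) give $\sum_{n=0}^T\sum_k\int_{Z_k(n)}\epsilon_n^2\le C\mathcal{D}_T$.

Fix $x$. List the times $n_1<\dots<n_q$ in $[0,T]$ at which $x$ lies in a zone, say $x\in Z_{k_i}(n_i)$. By (P3), each obstacle accounts for at most $C$ of these times, so $q\le CN$. Write $u_i=\sqrt{a_{k_i}(n_i)}$. We claim that
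\begin{equation}
\label{EqChain}
u_1\le\epsilon_{n_1}(x),\qquad |u_{i+1}-u_i|\le\epsilon_{n_i}(x)+\epsilon_{n_{i+1}}(x).
\end{equation}
If $n_1=0$, then $u_1=\gamma_{k_1}(0)$. If $n_1>0$, then $x\in I_{k_1}(n_1)$ and $\rho_{n_1-1}(x)=\rho_0(x)=0$. This proves the first inequality. For the second there are two cases.
\begin{itemize}
\item Suppose $x\in K_{k_i}(n_i)$. By (P1), $n_{i+1}=n_i+1$ and $k_{i+1}=k_i$. Thus $|u_{i+1}-u_i|=\gamma_{k_i}(n_{i+1})\le\epsilon_{n_{i+1}}(x)$.
\item Suppose $x\in J_{k_i}(n_i)$. Then $x$ is in no core at time $n_{i+1}-1$, so $x\in I_{k_{i+1}}(n_{i+1})$. Moreover $\rho_{n_{i+1}-1}(x)=b$, where $b=b_{k_i}(n_i)$. Thus $|u_{i+1}-\sqrt b|\le\epsilon_{n_{i+1}}(x)$. Since $b$ lies between $a_{k_i}(n_i-\tau_{k_i})$ and $a_{k_i}(n_i-\tau_{k_i}-1)$, telescoping gives $|\sqrt b-u_i|\le\epsilon_{n_i}(x)$.
\end{itemize}

By Eq.~\ref{EqChain}, $u_i\le2\sum_j\epsilon_{n_j}(x)$ for every $i$, and so $\sum_iu_i^2\le4q^2\sum_j\epsilon_{n_j}(x)^2$. Integrating over $x$ and using Eq.~\ref{EqUpper},
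\[
X_T\le\sum_{n=0}^T\sum_k|Z_k(n)|\,a_k(n)\le CN^2\mathcal{D}_T\le\Gamma(1+\log N+\log X_T),
\]
where $\Gamma=CN^2$. Since $\log X_T\le\log(2\Gamma)+X_T/(2\Gamma)$, we get $X_T\le2\Gamma(1+\log N+\log(2\Gamma))$ for every $T$. Letting $T\to\infty$ proves Eq.~\ref{EqH}. We take $C_0\ge2$, so that $H\ge N^2$.

Finally, $z_n-nw$ changes only during tours, and then by at most $2$ per sample. It therefore stays within $C_1Y$ of its initial value, which gives the second assertion. \qed

\section*{Appendix C: Proof of Theorem \ref{ThGoal}}

Theorem~\ref{ThRun} brings the vehicle near the goal. To show that it hits the goal, we apply the same bound backward in time. Balls in this appendix are closed.

\subsection*{A. Time Reversal}

\begin{lemma}
\label{LemRev}
Assume (P1)--(P3), and let $n\ge1$ and $W\ge2+C_1(2H+1)$. Let $A$ be a ball of radius $W$ that meets no $Z_k(0)$. Let $B$ be a unit ball that meets no $Z_k(n)$ and whose center is within distance $1$ of the center of $A$. A walker that starts free at time $0$, with label uniform on $A$, is free at time $n$ with label in $B$ with probability at least $W^{-d}/2$.
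\end{lemma}

\begin{proof}
Define a reversed family by $Z'_k(j)=Z_k(-j)$ and $K'_k(j)=K_k(-j-1)$, with the same $\tau_k$. It has $I'_k(j)=J_k(-j)$ and $J'_k(j)=I_k(-j)$, and it satisfies (P1)--(P3) with the same constants.

Let $F(x)$ be the probability that the walker started from $x$ at time $0$ is free in $B$ at time $n$. Let $F'(y)$ be the probability that the reversed walker started from $y$ at time $-n$ is free in $A$ at time $0$. We claim that
\begin{equation}
\label{EqDual}
\int_AF=\int_BF' .
\end{equation}
Paths without a capture contribute the same amount to both sides, namely the volume of the labels in $A\cap B$ that meet no zone during $[0,n]$. Any other path has an itinerary. This consists of obstacles $k_1,\dots,k_r$ and of capture and release times $0<s_1<t_1<\dots<s_r<t_r<n$, with $t_i-s_i\in\{\tau_{k_i},\tau_{k_i}+1\}$. Let $N(t,s)$ be the set of labels that lie in no zone at times strictly between $t$ and $s$, and put
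\begin{align*}
V_0&=A\cap N(0,s_1)\cap I_{k_1}(s_1),\\
V_i&=J_{k_i}(t_i)\cap N(t_i,s_{i+1})\cap I_{k_{i+1}}(s_{i+1}),\qquad 0<i<r,\\
V_r&=J_{k_r}(t_r)\cap N(t_r,n)\cap B .
\end{align*}
The itinerary contributes $\prod_{i=0}^r|V_i|\big/\prod_{i=1}^r(2\mu_{k_i})$ to the left side of Eq.~\ref{EqDual}. The reversed itinerary uses the same sets in the opposite order, so it contributes the same amount to the right side. Summing over itineraries proves the claim.

Now fix $y\in B$. By Eq.~\ref{EqH} for the reversed family and Markov's inequality, the reversed walker has at most $2H$ captures with probability at least $1/2$. On this event all its labels are within $2+2HC_1\le W-C_1$ of the center of $A$. If obstacle $k$ held it at time $0$, then $Z_k(0)$ would lie within $C_1$ of its last label and would meet $A$, contrary to hypothesis. So it is free in $A$ at time $0$. Thus $F'\ge1/2$ on $B$, and dividing Eq.~\ref{EqDual} by $|A|$ proves the lemma.
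\end{proof}

\subsection*{B. Success of One Trial}

Switch off the stopping rule. Call a trial \emph{successful} if at some sample in it the planner is free and within distance $1$ of $p_g$. The actual planner agrees with this one until the first such sample, and its next waypoint is $p_g$.

Let $s_0$ be the least integer with $4^{s_0}\ge C_2H$, where $C_2$ is a sufficiently large constant. Consider a trial in a stage $s\ge s_0$, put $W=4^s$, and condition on everything before the trial.

Extend the escape run forever, and let $Y$ be its number of captures. Call a sample $n$ \emph{bad} if $z_n$ is within $2W$ of some zone $\cZ_k(n)$. Then $Z_k(n)$ comes within $2W+C_1Y$ of the initial label. By (P3), this happens for at most $C(W+Y)$ values of $n$ for each $k$. Since $N\le\sqrt H\le\sqrt{W/C_2}$, the expected number of bad samples is at most
\[
CN(W+H)\le CW^{3/2}/\sqrt{C_2}\le8^s/2 .
\]
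The duration $U$ is independent of the extended run and is uniform on $8^s$ values. So with probability at least $1/2$, the $U$th sample of the run is not bad. Tour waypoints are within distance $3$ of a core, so the planner is then free. The escape run ends at that sample, with $x_A$ more than $2W$ from every zone.

Condition on such an escape run. Over the next $W$ samples the zones move less than $W$, so they miss the ball $A$ of radius $W$ about $x_A$. The offset run therefore has no capture, lasts exactly $W$ samples, and ends at a point uniform on $A$. The starting time, step $w$, and nominal duration $n$ of the approach do not depend on this point.

Count time from the start of the approach, and let $B$ be the unit ball about $p_g-nw$. Its center is within distance $1$ of $x_A$, and it meets no $Z_k(n)$ by Assumption~\ref{AsGoal}. Lemma~\ref{LemRev} applies. Whatever happened before the trial, it therefore succeeds with probability at least $4^{-ds}/4$. Consequently all $s^24^{ds}$ trials of a stage $s\ge s_0$ fail with probability at most $e^{-s^2/4}$.

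\subsection*{C. Total Time}

Let $L_j$ be the distance to the goal when trial $j$ starts, and let $s=s(j)$ be its stage, which need not be at least $s_0$. A run overshoots its nominal duration by at most $\tau+1$ samples. Hence $\|p_g-x_A\|\le L_j+C8^s$, and the trial lasts at most $L_j+C8^s$ samples.

The approach starts within $4^s+\tau+1$ of $x_A$. Its label then moves by at most $C_1$ per capture. By Theorem~\ref{ThRun}, the expectation of $L_{j+1}$ given everything before trial $j$ is at most $C(4^s+H)$.

Let $j^*\le\infty$ be the first successful trial. The total duration of the trials up to $j^*$ is at most
\[
L_1+\sum_{j\ge1}\mathbf{1}\{j^*\ge j\}\big(C8^{s(j)}+L_{j+1}\big),
\]
and the event $\{j^*\ge j\}$ is determined before trial $j$. The last step and the filter add at most $3+T_f\le C$. Therefore
\begin{align*}
\E T_g&\le L_1+C\sum_{s\le s_0}s^24^{ds}(8^s+H)+C\sum_{s>s_0}e^{-(s-1)^2/4}s^24^{ds}8^s\\
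&\le L_1+Cs_0^2\,2^{(2d+3)s_0}.
\end{align*}
Here $L_1=\|p_g-p_0\|$, $4^{s_0}\le CN^2\log(2N)$, and $s_0\le C\log(2N)$. This proves Eq.~\ref{EqMain}. In particular, $T_g$ is finite with probability one. \qed

\section*{Appendix D: Proof of Theorem \ref{ThGears}}

We place the vehicle between two meshing gears. It must weave around long teeth, so a slow rotation undoes its progress.

\subsection*{A. Construction and Spacing}

Put $r=r_{obs}$, $h=10rv_c/v_o$, and $T_0=h/v_c$. Let $R$ be large, with $2\pi R$ a multiple of $4r$. All $o(1)$ terms refer to $R\to\infty$ and are uniform in the rotation. The lower gear has center $(0,-R)$, and the upper gear has center $(0,R)$. Let $\alpha$ and $\beta$ be the polar angles about these centers, oriented so that for $|y|<R$,
\[
\alpha(x,y)=\arctan\frac{x}{R+y},\qquad \beta(x,y)=\arctan\frac{x}{R-y}.
\]
Each gear is a closed disc of radius $R-2h$ together with radial segments, the teeth, that reach out to radius $R+h$. At phase $\theta$, the lower teeth lie at $R\alpha\in\theta+4r\mathbb{Z}$ and the upper teeth at $R\beta\in\theta+2r+4r\mathbb{Z}$.

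The gears are at least $r$ apart at every phase. Indeed, each disc is at least $h$ from the other gear. Suppose that a point $(x,y)$ of a lower tooth is less than $r$ from a point $(x',y')$ of an upper tooth. Then $|y|,|y'|\le2h$ and $|x'|=O(\sqrt R)$, so
\[
R|\alpha(x,y)-\beta(x',y')|\le\frac{R|x-x'|}{R+y}+\frac{R|x'||y+y'|}{(R+y)(R-y')}\le r+o(1).
\]
The left side is at least $2r$, which is a contradiction for large $R$.

The gears are star-shaped, so their cores are their closed $r_0$-neighborhoods, and Assumption~\ref{AsSep} holds. Take $\theta(0)=0$, $p_0=(r,0)$, and $p_g=(10R,0)$. The start is at least $r-o(1)>r_0$ from both gears, so Assumption~\ref{AsGoal} holds.

\subsection*{B. Confinement}

Consider the window $\{|y|\le3h,\ R|\alpha|\le12r\}$. In it, $R\beta=R\alpha+o(1)$, and the distances to the two centers are $R+y+o(1)$ and $R-y+o(1)$. Its top and bottom edges therefore lie inside the discs. Let $t^*\le\infty$ be the first time the vehicle touches a gear or the boundary of the window. For $t\le t^*$, put $\zeta(t)=R\alpha(p_d(t))-\theta(t)$.

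Before $t^*$, the function $\zeta$ varies by less than $5r$ on any time interval of length at most $T_0$. Otherwise $\zeta$ takes a value in $4r\mathbb{Z}$ on that interval. The vehicle is then beyond the tip of a lower tooth, so $y>h-o(1)$. Likewise $R\beta-\theta$ takes a value in $2r+4r\mathbb{Z}$, and then $y<-h+o(1)$. Moving between these heights takes longer than $T_0$.

Define the phase by $\theta(0)=0$ and
\[
\theta((j+1)T_0)=\zeta(0)-\zeta(jT_0),\qquad j=0,1,\dots,
\]
with linear interpolation, and freeze it after $t^*$. On $[jT_0,(j+1)T_0]$ this formula uses only the path up to time $jT_0$. It gives $|\dot\theta|\le5r/T_0$. Points within $3\ell$ of a core are within $2R$ of its center, so their speed is at most $10r/T_0=v_o$. Thus Assumption~\ref{AsObs} holds.

For $t<t^*$ in $[jT_0,(j+1)T_0]$ with $j\ge1$, the value $\zeta(0)-\theta(t)$ is a convex combination of $\zeta((j-1)T_0)$ and $\zeta(jT_0)$. Hence
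\[
|R\alpha(p_d(t))-\zeta(0)|=|\zeta(t)-(\zeta(0)-\theta(t))|\le10r .
\]
The same bound holds for $j=0$, where $\theta=0$. Since $0\le\zeta(0)\le r$, the vehicle never reaches the sides of the window. It either collides or stays in the window forever. This proves part 2.

For a deterministic algorithm, the construction yields a single function $\theta(t)$. Prescribing that function in advance produces the same vehicle path, which proves part 1. \qed

\section*{Appendix E: Proof of Theorem \ref{ThFleet}}

\subsection*{A. Reserved Lattices}

Put $Q=\ell/P$, $\eta=\sqrt d/(2P)\le\varepsilon/4$, $\nu=1/(30MP^2)$, and $o=\nu(1,4P,0,\dots,0)$. Vehicle $i$ runs the planner of Sec.~\ref{SecTraj} and obtains a polygonal path $z^i(t)$. It rounds each waypoint to the nearest point of $Q(\mathbb{Z}^d+io)$, with a fixed rule for ties. The rounding is not fed back into the planner. Let $\hat z^i(t)$ interpolate the rounded points. Then $\|\hat z^i-z^i\|\le\eta\ell$, and each rounded step has length at most $(1+2\eta)\ell\le\frac32PQ$.

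For $i\ne j$, during any one period $(\hat z^i-\hat z^j)/Q$ has the form
\[
x=(i-j)o+c+\sigma b,\qquad 0\le\sigma\le1,
\]
with $b,c\in\mathbb{Z}^d$ and $\|b\|\le3P$. Project onto the first two coordinates, which can only shorten vectors. If the projection of $b$ is zero, replace it by $(1,0)$ and take $\sigma=0$. Then
\[
\det(b,x)\equiv(i-j)\nu(4Pb_1-b_2)\pmod 1 .
\]
The integer $4Pb_1-b_2$ is nonzero, because $b\ne0$ and $|b_2|<4P$. Its absolute value is at most $15P^2$. The right side thus has absolute value in $[\nu,1/2]$. Hence $|\det(b,x)|\ge\nu$ and $\|x\|\ge\nu/(3P)$. At all times, therefore,
\begin{equation}
\label{EqLat}
\|\hat z^i(t)-\hat z^j(t)\|\ge\frac{\ell}{90MP^4}.
\end{equation}

\subsection*{B. Endpoints and Smoothing}

For each of the $2M$ starts and goals $q$, let $\hat q$ be its rounding in the lattice of its own vehicle. All vehicles use the map
\[
\Psi(x)=x+\sum_q(q-\hat q)\max\{0,1-\|x-\hat q\|/\ell\}.
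\]
The points $\hat q$ are at least $\frac52\ell$ apart, so the summands have disjoint supports. Thus $\Psi(\hat q)=q$, and $\Psi(x)-x$ is $\eta$-Lipschitz and bounded by $\eta\ell$.

Vehicle $i$ applies Eq.~\ref{EqFilter} to $\tilde z^i=\Psi(\hat z^i)$. This path begins at the vehicle's start, and it rests at the goal once $z^i$ does. Its speed is at most $(1+\eta)(1+2\eta)v_c\le(1+\varepsilon)v_c$, so Property 1 follows as in Appendix A.

Since $\|\tilde z^i-z^i\|\le2\eta\ell\le\ell/2$, Eq.~\ref{EqLag} still holds with respect to $z^i$. The clearance and sensing arguments of Appendix A therefore apply. Each planner produces the waypoints it would produce alone, so Eq.~\ref{EqMain} holds for each vehicle.

Finally, at time $t$ each vehicle $i$ is within $(1+\varepsilon)v_cT_f/2\le v_cT_f$ of $\tilde z^i(t-2\Delta T-T_f/2)$. By Eqs.~\ref{EqLat} and \ref{EqFleet}, the distance between any two vehicles is at least
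\[
\frac{(1-\eta)\ell}{90MP^4}-2v_cT_f\ge\frac{\ell}{120MP^4}-2v_cT_f\ge r_c .
\]
This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Kondo} K. Kondo, J. Tordesillas, J. Rached, L. Sun, Y. Jia, and J. P. How. SANDO: Safe autonomous trajectory planning for dynamic unknown environments. arXiv:2604.07599, 2026.

\bibitem{Wu} S. Wu, T. Liu, J. Ding, Y. Li, T. Chai, and Z.-P. Jiang. Safety-critical output-feedback control of mobile robots with finite-range, set-valued obstacle measurements. arXiv:2611.36836, 2026.

\bibitem{Lumelsky} V. J. Lumelsky and A. A. Stepanov. Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. \emph{Algorithmica}, 2:403--430, 1987.

\bibitem{Kramer} J. Brown Kramer and L. Sabalka. Multidimensional online robot motion. arXiv:0903.4696, 2009.

\bibitem{Hoy} M. Hoy. Methods for collision-free navigation of multiple mobile robots in unknown cluttered environments. arXiv:1401.6775, 2014.

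\bibitem{Matveev} A. S. Matveev, M. C. Hoy, and A. V. Savkin. Reactive kinematic navigation among moving and deforming obstacles with global proofs. arXiv:1403.4929, 2014.

\bibitem{Cole} K. Cole and A. M. Wickenheiser. Reactive trajectory generation for multiple vehicles in unknown environments with wind disturbances. arXiv:1708.03427, 2017.

\bibitem{Cole2} K. Cole and A. M. Wickenheiser. Trajectory generation for UAVs in unknown environments with extreme wind disturbances. arXiv:1906.09508, 2019.

\bibitem{Avin} C. Avin, M. Kouck\'y, and Z. Lotker. How to explore a fast-changing world (cover time of a simple random walk on evolving graphs). In \emph{Proc. ICALP}, 2008.

\bibitem{Sauerwald} T. Sauerwald and L. Zanetti. Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities. arXiv:1903.01342, 2019.

\bibitem{Nash} J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{American Journal of Mathematics}, 80:931--954, 1958.

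\bibitem{Biagiotti} L. Biagiotti and C. Melchiorri. FIR filters for online trajectory planning with time- and frequency-domain specifications. \emph{Control Engineering Practice}, 20(12), 2012.

\end{thebibliography}

\end{document}
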